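\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\mathop{\rm Im}}
\newcommand{\re}{\mathop{\rm Re}}

\begin{document}

\title{The condition number of the holonomic gradient method
for the Bingham distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The holonomic gradient method computes the Bingham normalising constant and its gradient by solving a linear differential equation from one parameter value to another. We determine how much this amplifies errors. The condition number lies between $0.39e^{D}$ and $1.17e^{D}$, where $D$ is an explicit expression in the critical values of an elementary function. The constants do not depend on the dimension, the parameters or their multiplicities, and every singular value of the fundamental matrix is determined in the same way. The proof identifies a Gram matrix of solutions with a Dirichlet integral over a slit domain. As an application we show that continuous-time holonomic gradient descent, on the path from the uniform distribution to the maximum likelihood estimate, has condition number below $1.17$ for all data in every dimension.
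\end{abstract}

\section{Introduction}

Divide the coordinates of a point $x$ of the unit sphere $S^{p-1}\subset\R^p$ into $q\geq 2$ blocks of sizes $d_1,\ldots,d_q$, and let $y_j$ be the sum of the squared coordinates in block $j$. In its principal axes, a Bingham distribution whose parameters $\theta_1<\cdots<\theta_q$ have multiplicities $d_1,\ldots,d_q$ has the normalising constant
\[
 C(\theta)=\int_{S^{p-1}}e^{\sum_{j=1}^q\theta_jy_j}\,dx,
\]
where $dx$ is the surface measure. The generic case is $q=p$. Throughout we write $a_j=d_j/2$ and $A=\sum_ja_j=p/2$.

\cite{SeiKume} compute $C$ by the holonomic gradient (HG) method of \cite{hgd}. The gradient $G$ of $C$ satisfies a linear Pfaffian equation, which is integrated from a point $\theta$ where $G$ is known to the target $\theta'$. The equation is singular where two parameters coincide. They prove that continuous-time holonomic gradient descent (HGD), their algorithm for the maximum likelihood estimate (MLE), avoids these points. They also tabulate $G$ at one point for each $p\leq 10$, to serve as the initial value for every generic target.

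In exact arithmetic it is enough to avoid the singular points. In practice the initial value and each step of the solver carry errors, and these excite the other $q-1$ solutions of the equation. We ask by how much such errors are amplified between $\theta$ and $\theta'$, and whether the HGD algorithm is stable.

The answer is expressed through the function
\begin{align}
 S(t)=t-\sum_{j=1}^qa_j\log|t-\theta_j|.
 \label{eq:S}
\end{align}
It has one minimum $u_k(\theta)$ on each interval $I_k=(\theta_k,\theta_{k+1})$, $k=1,\ldots,q$, where $\theta_{q+1}=\infty$. The last minimum is the exponent in the saddle point approximation of $C$ \citep{KumeWood2005}. We show that the others govern the error. Put
\begin{align}
 \Delta_k=u_k(\theta')-u_k(\theta),
 \qquad
 D(\theta,\theta')=\max_{1\leq k\leq q}(\Delta_k-\Delta_q).
 \label{eq:D}
\end{align}
Then the worst-case amplification $\kappa(\theta,\theta')$ of a relative error in $G$ satisfies
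\[
 0.39\,e^{D(\theta,\theta')}\leq\kappa(\theta,\theta')\leq 1.17\,e^{D(\theta,\theta')}
\]
in every dimension and for all $\theta,\theta'$ (Theorem~\ref{theorem:main}). Thus the number of digits at risk is known to within half a digit before any differential equation is solved. We also prove that $D=0$ along the whole HGD path from the uniform distribution to the MLE (Theorem~\ref{theorem:HGD}).

Instability of the HG method has been observed before. For the Fisher--Bingham integral, \cite{KoyamaTakemura} report that integration in the radius is accurate outwards and unstable inwards. \cite{TYZ} attribute such failures to solutions which dominate the desired one at infinity, and compare numerical remedies. \cite{WZZ} give uniform asymptotics for $C$ and its derivatives, that is, for one solution of the equation. We know of no earlier two-sided estimate of the amplification.

The algebraic part of our argument is classical in the theory of Knizhnik--Zamolodchikov equations, where $S$ is called the master function. Its exponential gives integral solutions \citep{SV}, and its critical points give orthogonal eigenvectors of the coefficient matrices \citep{RV,Varchenko}. Critical values are used as coordinates by \cite{Dubrovin}, and in the form of tips of slits by \cite{GibbonsTsarev}. \cite{RV} obtain solutions of exponential size from the critical points, in the limit where a parameter multiplying the master function tends to infinity. Our equation has no large parameter. What is new here is that the same description holds up to an absolute constant, uniformly up to the singular locus and in the size of the system.

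Section 2 recalls the Pfaffian equation and defines the condition number, and Section 3 proves the estimate. Section 4 applies it to the choice of initial values and paths and to the HGD algorithm. Section 5 discusses what remains open. Two extremal problems used in the proof are solved in the Appendix.

\section{Review of the Pfaffian equation}

Let $\Theta=\{\theta\in\R^q\mid\theta_1<\cdots<\theta_q\}$ and $G=(\partial_1C,\ldots,\partial_qC)^{\top}$, so that $C=\sum_jG_j$. Denote by $\partial_v$ the derivative with respect to $\theta$ in the direction $v\in\R^q$. Theorems 1 and 3 of \cite{SeiKume} state that $\partial_vG=P(v)G$ on $\Theta$, where
\begin{align}
 (P(v)z)_j=v_jz_j+\sum_{i\neq j}\frac{v_i-v_j}{\theta_i-\theta_j}\,(a_jz_i-a_iz_j),
 \qquad z\in\R^q.
 \label{eq:P}
\end{align}
We measure vectors by
\[
 \langle z,z'\rangle=\sum_{j=1}^q\frac{z_jz_j'}{a_j},
 \qquad \|z\|^2=\langle z,z\rangle .
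\]
In the generic case this is a multiple of the Euclidean inner product. The matrix $P(v)$ is self-adjoint for it, since the $(j,i)$ entry divided by $a_j$ is symmetric in $i$ and $j$.

Given a smooth curve $\bar\theta(\tau)$, $0\leq\tau\leq1$, from $\theta$ to $\theta'$ in $\Theta$, the HG algorithm solves
\begin{align}
 \frac{dz}{d\tau}=P\Bigl(\frac{d\bar\theta}{d\tau}\Bigr)z
 \label{eq:ODE}
\end{align}
with $z(0)=G(\theta)$. The fundamental matrix $\Phi(\theta,\theta')$ maps $z(0)$ to $z(1)$. It depends only on the end points, as will also be seen from (\ref{eq:factor}) below. An error $\delta$ in the initial value becomes $\Phi\delta$. The {\em condition number} is the largest possible ratio of the final relative error to the initial one:
\[
 \kappa(\theta,\theta')=\|\Phi(\theta,\theta')\|\,\frac{\|G(\theta)\|}{\|G(\theta')\|}.
\]

The same quantity controls the errors of the solver. Suppose that a computed solution has initial relative error $\varepsilon_0$, and satisfies (\ref{eq:ODE}) up to a residual of norm $\varepsilon(\tau)\|G(\bar\theta(\tau))\|$. By variation of constants, its final relative error is at most
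\begin{align}
 \kappa(\theta,\theta')\,\varepsilon_0+\int_0^1\kappa(\bar\theta(\tau),\theta')\,\varepsilon(\tau)\,d\tau .
 \label{eq:Duhamel}
\end{align}
The relative error of $C$ is at most $\sqrt p$ times that of $G$, because $|\sum_j\delta_j|\leq\sqrt A\,\|\delta\|$ and $\|G\|\leq\sqrt2\,C$.

We shall also use the Dirichlet form of the integral,
\begin{align}
 C(\theta)=2\pi^A\int\prod_{j=1}^q\frac{y_j^{a_j-1}e^{\theta_jy_j}}{\Gamma(a_j)}\,dy_1\cdots dy_{q-1},
 \label{eq:Dirichlet}
\end{align}
taken over the simplex $y_j>0$, $\sum_jy_j=1$.

\section{Condition number for the Bingham distribution}

\subsection{Saddle point coordinates}

The function $S$ is strictly convex on $I_k$ and tends to $+\infty$ at both ends. Let $t_k$ be its minimum point there, so that $u_k=S(t_k)$. Define the vector $B(t)$ by
\[
 B_j(t)=\frac{a_j}{t-\theta_j},
\]
and put $b_k=B(t_k)$. Direct calculation gives
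\begin{align}
 S'(t)=1-\sum_jB_j(t),\qquad
 \partial_vS(t)=v^{\top}B(t),\qquad
 \langle B(t),B(s)\rangle=\frac{S'(t)-S'(s)}{t-s}.
 \label{eq:basic}
\end{align}
Since $a_jB_i-a_iB_j=(\theta_i-\theta_j)B_iB_j$, equation (\ref{eq:P}) gives
\begin{align}
 (P(v)B(t))_j=\{v^{\top}B(t)+v_jS'(t)\}B_j(t).
 \label{eq:PB}
\end{align}

\begin{lemma}\label{lemma:eigen}
The vectors $b_1,\ldots,b_q$ form an orthogonal basis, and
\[
 P(v)b_k=(\partial_vu_k)\,b_k .
\]
Every non-zero solution of (\ref{eq:ODE}) satisfies
\begin{align}
 \frac{d}{d\tau}\log\|z\|\leq\max_k\frac{d}{d\tau}u_k(\bar\theta(\tau)).
 \label{eq:growth}
\end{align}
\end{lemma}

\begin{proof}
We have $S'(t_k)=0$. Hence (\ref{eq:basic}) gives the orthogonality and $\partial_vu_k=v^{\top}b_k$, and (\ref{eq:PB}) gives the eigenvalue equation. The left side of (\ref{eq:growth}) is a Rayleigh quotient of $P(d\bar\theta/d\tau)$, and the right side is its largest eigenvalue.
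\end{proof}

\begin{lemma}\label{lemma:coordinates}
The map $u=(u_1,\ldots,u_q)$ is a diffeomorphism from $\Theta$ onto $\R^q$.
\end{lemma}

\begin{proof}
The inner product of $(a_jv_j)_{j=1}^q$ with $b_k$ is $\partial_vu_k$. Parseval's formula therefore reads
\[
 \sum_ja_jv_j^2=\sum_k\frac{(\partial_vu_k)^2}{\|b_k\|^2}.
\]
Taking $v=(1,\ldots,1)^{\top}$ gives $\sum_k\|b_k\|^{-2}=A$. Hence $\sum_ja_jv_j^2\leq A\sum_k(\partial_vu_k)^2$ for every $v$, and $u$ is a local diffeomorphism.

Give $\Theta$ the pull-back under $u$ of the Euclidean metric. By the last inequality, a curve of finite length converges to a point in the closure of $\Theta$. For $k<q$ we have
\[
 u_k\geq\theta_k-a_k\log(\theta_{k+1}-\theta_k)-(A-a_k)\log^{+}(\theta_q-\theta_1).
\]
Since $u$ is bounded along the curve, the limit is not on the boundary. Thus the metric is complete. A local isometry from a complete connected manifold onto its connected target is a covering map, and $\R^q$ is simply connected. The result follows.
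\end{proof}

In the coordinates $u$, the Pfaffian equation becomes $\partial G/\partial u_k=\Pi_kG$, where $\Pi_k$ is the orthogonal projection on $b_k$. Its coefficients have norm one on all of $\R^q$, and the singular locus has moved to infinity.

We next estimate the solution $G$ itself.

\begin{lemma}\label{lemma:G}
For every $\theta\in\Theta$,
\[
 \frac{1}{\sqrt{\pi e}}\leq\frac{\|G(\theta)\|}{2\pi^Ae^{u_q(\theta)}}\leq\frac{1}{\sqrt{2\pi}}.
\]
\end{lemma}

\begin{proof}
Let $R(r)$ be the middle term evaluated at $r\theta$, for $r>0$. Since $\theta^{\top}b_k=t_k-A$, we have
\begin{align}
 r\frac{d}{dr}u_k(r\theta)=t_k(r\theta)-A.
 \label{eq:ray}
\end{align}
This is largest for $k=q$, so $R$ is non-increasing by (\ref{eq:growth}).

Put $\beta(a)=a^{a-1/2}e^{-a}/\Gamma(a)$. As $r\to0$ we have $G_j(r\theta)\to2\pi^Aa_j/\Gamma(A+1)$ and $u_q(r\theta)\to A-A\log A$. Hence $R(r)\to\beta(A)$. As $r\to\infty$, we substitute $y_j/r$ for $y_j$, $j<q$, in the derivative of (\ref{eq:Dirichlet}). Dominated convergence gives
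\[
 G_q(r\theta)\sim\frac{2\pi^Ae^{r\theta_q}}{\Gamma(a_q)}\prod_{j<q}\{r(\theta_q-\theta_j)\}^{-a_j}.
\]
Evaluating $S$ at $t=r\theta_q+a_q$ gives
\[
 e^{u_q(r\theta)}\leq e^{r\theta_q+a_q}a_q^{-a_q}\prod_{j<q}\{r(\theta_q-\theta_j)\}^{-a_j}.
\]
Since $\|G\|\geq G_q/\sqrt{a_q}$, the limit of $R$ at infinity is at least $\beta(a_q)$. Therefore $\beta(a_q)\leq R(1)\leq\beta(A)$. By Binet's formula for the Stirling remainder, $\beta$ increases from $\beta(1/2)=(\pi e)^{-1/2}$ to $\beta(\infty)=(2\pi)^{-1/2}$.
\end{proof}

\subsection{The adjoint equation}

A lower bound for $\Phi$ does not follow from Lemma~\ref{lemma:eigen}, because the eigenvectors rotate along the curve. We use instead the exact solutions
\[
 Y_k(\theta)=\int_{I_k}e^{-S(t)}B(t)\,dt,\qquad k=1,\ldots,q,
\]
of the adjoint equation. The integrals converge because $e^{-S(t)}=e^{-t}\prod_j|t-\theta_j|^{a_j}$.

\begin{lemma}\label{lemma:adjoint}
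We have $\partial_vY_k=-P(v)Y_k$. Hence $\langle z,Y_k\rangle$ is constant along every solution of (\ref{eq:ODE}).
\end{lemma}

\begin{proof}
Put $F(t)=e^{-S(t)}B(t)$. By (\ref{eq:basic}) and (\ref{eq:PB}),
\[
 \partial_vF_j+v_j\partial_tF_j=-\{v^{\top}B+v_jS'\}F_j=-(P(v)F)_j .
\]
Let $w(t)$ be the affine function with $w(\theta_k)=v_k$ and $w(\theta_{k+1})=v_{k+1}$ if $k<q$, and let $w=v_q$ if $k=q$. An affine substitution maps $I_k$ to a fixed interval. The singular factors of the integrand then do not depend on $\theta$, and we may differentiate under the integral sign. This gives $\partial_vY_k=\int_{I_k}\{\partial_vF+\partial_t(wF)\}\,dt$. Therefore
\[
 (\partial_vY_k+P(v)Y_k)_j=\int_{I_k}\partial_t\{(w-v_j)F_j\}\,dt .
\]
The right side is zero, since $(w-v_j)B_j$ is bounded on $I_k$ and $e^{-S}$ vanishes at both ends. The last assertion holds because $P(v)$ is self-adjoint.
\end{proof}

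Put $Z_k=e^{u_k}Y_k$. Our aim is to show that these vectors are nearly orthogonal and of nearly equal length, whatever $q$ and $\theta$ are. For a function $U$ on a plane domain, let $\mathcal{E}(U)=\iint|\nabla U|^2$ be its Dirichlet integral. For $c\in\R^q$, define a continuous function $g$ on $\R$ by
\[
 g(t)=c_ke^{u_k-S(t)}\quad(t\in I_k),\qquad g(t)=0\quad\mbox{elsewhere}.
\]
Let $U$ be the Poisson extension of $g$ to the upper half-plane $\mathbb{H}$.

\begin{lemma}\label{lemma:energy}
We have $\|\sum_kc_kZ_k\|^2=2\pi\,\mathcal{E}(U)$.
\end{lemma}

\begin{proof}
The function $g$ is bounded, integrable and absolutely continuous, with $g'=-S'g$. Since $a_j\geq1/2$, we have $g'\in L^{3/2}(\R)$. Now $\sum_kc_kZ_k=\int g(t)B(t)\,dt$, and this integral converges absolutely. By (\ref{eq:basic}),
\begin{align*}
 \Bigl\|\sum_kc_kZ_k\Bigr\|^2
 &=\lim_{\epsilon\to0}\iint_{|t-s|>\epsilon}\frac{g(t)g'(s)-g'(t)g(s)}{t-s}\,ds\,dt\\
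 &=-2\pi\int g'(t)\,Hg(t)\,dt .
\end{align*}
Here $Hg(t)=\pi^{-1}\,\mathrm{p.v.}\!\int g(s)(t-s)^{-1}ds$ is the Hilbert transform, and we used the convergence of its truncations in $L^3(\R)$.

With $\hat g(\xi)=\int e^{-i\xi t}g(t)\,dt$, the last expression equals $\int|\xi|\,|\hat g(\xi)|^2d\xi$. Indeed, this is Parseval's formula if $g$ is replaced by its convolution with a Gaussian kernel. As the kernel shrinks, one side converges by H\"older's inequality and the other by monotone convergence. Finally, $U$ has Fourier transform $e^{-|\xi|y}\hat g(\xi)$ at height $y$, so $\int|\xi|\,|\hat g|^2d\xi=2\pi\mathcal{E}(U)$.
\end{proof}

The Dirichlet integral is conformally invariant, and $S$ extends to a conformal map which puts all the intervals $I_k$ in the same form. This gives the key estimate. Let
\[
 K=\frac{\Gamma(1/4)^2}{4\,\Gamma(3/4)^2}=2.1884\ldots .
\]

\begin{lemma}\label{lemma:Riesz}
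For every $\theta\in\Theta$ and $c\in\R^q$,
\[
 \frac{2\pi}{K}\sum_kc_k^2\leq\Bigl\|\sum_kc_kZ_k\Bigr\|^2\leq2\pi K\sum_kc_k^2 .
\]
\end{lemma}

\begin{proof}
{\em The conformal map.}
Let $\Psi(t)=t-\sum_ja_j\log(t-\theta_j)$ on $\overline{\mathbb{H}}\setminus\{\theta_1,\ldots,\theta_q\}$, with arguments in $[0,\pi]$. Put $h_k=\pi\sum_{j>k}a_j$. On $I_k$ we have $\Psi=S-ih_k$, so $\Psi$ maps $I_k$ onto the horizontal ray
\[
 L_k=\{x-ih_k\mid x\geq u_k\}.
\]
It maps $(-\infty,\theta_1)$ onto the line $L_0=\{\im w=-\pi A\}$. We claim that $\Psi$ maps $\mathbb{H}$ bijectively onto
\[
 \Omega=\{\im w>-\pi A\}\setminus(L_1\cup\cdots\cup L_q).
\]

We have $\im\Psi'>0$ in $\mathbb{H}$. Integrating along a segment shows that $\Psi(t)\neq\Psi(s)$ whenever $t\in\mathbb{H}$ and $s\neq t$ is in the domain of $\Psi$. Also $\im\Psi>-\pi A$ in $\mathbb{H}$. Thus $\Psi$ is injective on $\mathbb{H}$, and $\Psi(\mathbb{H})\subset\Omega$. Since $\Psi(t)\to\infty$ as $t\to\theta_j$ or $t\to\infty$, the open set $\Psi(\mathbb{H})$ is also closed in $\Omega$. The claim follows because $\Omega$ is connected.

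The heights of $L_0,L_1,\ldots,L_q$ increase by the steps $\pi a_j\geq\pi/2$. Hence the $2q$ open horizontal strips of width $\pi/4$ which lie immediately above and below the lines $\im w=-h_k$ are disjoint subsets of $\Omega$. Note also that
\begin{align}
 g(t)=c_ke^{-(\re\Psi(t)-u_k)},\qquad t\in I_k.
 \label{eq:boundary}
\end{align}

{\em Lower bound.}
Let $V=U\circ\Psi^{-1}$ on $\Omega$, so that $\mathcal{E}(V)=\mathcal{E}(U)$. If $w\in\Omega$ approaches a point of $L_k$, then $\Psi^{-1}(w)$ can accumulate only at real preimages of that point, and the same is true for $L_0$. By (\ref{eq:boundary}), $V$ extends continuously to $\{\im w\geq-\pi A\}$, with
\begin{align}
 V=0\ \mbox{ on }L_0,\qquad V=c_ke^{-(\re w-u_k)}\ \mbox{ on }L_k\quad(1\leq k\leq q).
 \label{eq:V}
\end{align}
Integrating $\partial V/\partial y$ upwards from $L_0$ shows that $V$ is square integrable on each of the strips. By Lemma~\ref{lemma:strip}(i) in the Appendix, each of the two strips adjacent to $L_k$ contributes at least $c_k^2/(2K)$ to $\mathcal{E}(V)$. Therefore $\mathcal{E}(U)\geq K^{-1}\sum_kc_k^2$.

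{\em Upper bound.}
Let $V_0$ be the function of Lemma~\ref{lemma:strip}(ii), extended by zero for $y\geq\pi/4$, and now put
\[
 V(x+iy)=\sum_kc_kV_0(x-u_k,\,|y+h_k|).
\]
The terms live on disjoint strips. Hence $V$ satisfies (\ref{eq:V}), tends to zero at infinity, and has $\mathcal{E}(V)=K\sum_kc_k^2$. The function $V\circ\Psi$ is piecewise smooth in $\mathbb{H}$ and extends continuously to $\overline{\mathbb{H}}\cup\{\infty\}$. Its boundary values are $g$, by (\ref{eq:boundary}). Dirichlet's principle gives $\mathcal{E}(U)\leq\mathcal{E}(V\circ\Psi)=K\sum_kc_k^2$.

The two bounds and Lemma~\ref{lemma:energy} complete the proof.
\end{proof}

\subsection{Singular values of the fundamental matrix}

Let $\Delta_k$ and $D$ be as in (\ref{eq:D}), and let $\Delta_{(1)}\geq\cdots\geq\Delta_{(q)}$ be the $\Delta_k$ in decreasing order.

\begin{theorem}\label{theorem:main}
For all dimensions, all multiplicities and all $\theta,\theta'\in\Theta$, the singular values $\sigma_1\geq\cdots\geq\sigma_q$ of $\Phi(\theta,\theta')$ with respect to $\|\cdot\|$ satisfy
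\begin{align}
 K^{-1}e^{\Delta_{(k)}}\leq\sigma_k\leq Ke^{\Delta_{(k)}},\qquad k=1,\ldots,q,
 \label{eq:singular}
\end{align}
and moreover $\sigma_1\leq e^{\Delta_{(1)}}$. The condition number satisfies
\begin{align}
 \frac1K\sqrt{\frac2e}\;e^{D(\theta,\theta')}\leq\kappa(\theta,\theta')\leq\sqrt{\frac e2}\;e^{D(\theta,\theta')}.
 \label{eq:kappa}
\end{align}
The constants in (\ref{eq:kappa}) are $0.3919\ldots$ and $1.1658\ldots$.
\end{theorem}

\begin{proof}
Define $T_\theta z=(\langle z,Z_k(\theta)\rangle)_{k=1}^q$, a map into $\R^q$ with the Euclidean norm. Its adjoint is $c\mapsto\sum_kc_kZ_k$. By Lemma~\ref{lemma:Riesz}, all singular values of $T_\theta$ lie between $\sqrt{2\pi/K}$ and $\sqrt{2\pi K}$. By Lemma~\ref{lemma:adjoint}, for any curve from $\theta$ to $\theta'$,
\begin{align}
 \Phi(\theta,\theta')=T_{\theta'}^{-1}\mathop{\rm diag}(e^{\Delta_1},\ldots,e^{\Delta_q})\,T_\theta .
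 \label{eq:factor}
\end{align}
The min-max characterisation of singular values now gives (\ref{eq:singular}).

By Lemma~\ref{lemma:coordinates} we may choose the curve with
\begin{align}
 u(\bar\theta(\tau))=(1-\tau)u(\theta)+\tau u(\theta').
 \label{eq:straight}
\end{align}
Along it the right side of (\ref{eq:growth}) is the constant $\Delta_{(1)}$. Hence $\sigma_1\leq e^{\Delta_{(1)}}$.

Finally, by Lemma~\ref{lemma:G}, the ratio $\|G(\theta)\|/\|G(\theta')\|$ lies between $\sqrt{2/e}\,e^{-\Delta_q}$ and $\sqrt{e/2}\,e^{-\Delta_q}$. Since $D=\Delta_{(1)}-\Delta_q$, this proves (\ref{eq:kappa}).
\end{proof}

\cite{SeiKume} also use a logarithmic version of the equation, for the vector $G/C$. It keeps the numbers in range, and it discards the errors which are proportional to $G$. To describe the remaining errors, let $\kappa^{\perp}(\theta,\theta')$ be the largest factor by which $\Phi$ multiplies the quantity $\mathop{\rm dist}(\delta,\R G)/\|G\|$. To first order, this quantity is the angle between $G+\delta$ and $G$.

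\begin{corollary}\label{corollary:angle}
Let $D^{\perp}=\max_{k<q}(\Delta_k-\Delta_q)$. Then
\[
 \frac1K\sqrt{\frac2e}\;e^{D^{\perp}}\leq\kappa^{\perp}(\theta,\theta')\leq K\sqrt{\frac e2}\;e^{D^{\perp}}.
\]
\end{corollary}

\begin{proof}
For $k<q$, scaling the integral gives $Y_k(r\theta)=O(r^A)$ as $r\to0$, while $G(r\theta)$ stays bounded. Hence the constant $\langle G,Y_k\rangle$ is zero. Let $T_\theta^{\circ}$ consist of the first $q-1$ components of $T_\theta$. It is onto $\R^{q-1}$ and has kernel $\R G(\theta)$. By Lemma~\ref{lemma:Riesz} with $c_q=0$, its non-zero singular values lie between $\sqrt{2\pi/K}$ and $\sqrt{2\pi K}$. Also
\[
 T_{\theta'}^{\circ}\Phi=\mathop{\rm diag}(e^{\Delta_1},\ldots,e^{\Delta_{q-1}})\,T_\theta^{\circ}.
\]
So the map induced by $\Phi$ on the quotients by $\R G$ has norm within a factor $K$ of $\max_{k<q}e^{\Delta_k}$. Now apply Lemma~\ref{lemma:G}.
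\end{proof}

Whenever $D>0$ we have $D^{\perp}=D$. The logarithmic version therefore has the same instabilities as the linear one.

\section{Implementation issues}

\subsection{Initial values and paths}

The points $t_k$ are the roots of $\sum_ja_j/(t-\theta_j)=1$, one in each $I_k$. Thus $D$ can be found by one-dimensional root finding, without any value of $C$. By Theorem~\ref{theorem:main}, a run from $\theta$ to $\theta'$ loses about $D/\log10$ decimal digits in the worst case, whichever curve and solver are used.

The choice of curve still matters for the integral in (\ref{eq:Duhamel}). Along the curve (\ref{eq:straight}) we have $D(\bar\theta(\tau),\theta')=(1-\tau)D(\theta,\theta')$. So any two points can be joined by a curve on which no intermediate error is amplified by more than $3\kappa(\theta,\theta')$.

Call a curve {\em stable} if $u_k-u_q$ is non-increasing along it for every $k$. Equivalently, $D=0$ on each of its arcs. On a stable curve every condition number in (\ref{eq:Duhamel}) is at most $\sqrt{e/2}$.

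\begin{corollary}\label{corollary:gaps}
A curve along which every gap $\theta_{j+1}-\theta_j$ is non-decreasing is stable. In particular, outward rays are stable.
\end{corollary}

\begin{proof}
The velocity $v$ satisfies $v_1\leq\cdots\leq v_q$, so the off-diagonal entries of $P(v)$ are non-negative. The eigenvector $b_q$ has positive entries. By the Perron--Frobenius theorem its eigenvalue $\partial_vu_q$ is the largest.
\end{proof}

Outward rays even damp the errors in the direction of $G$. Since $t_q-t_{q-1}>t_q-\theta_q>a_q$, equation (\ref{eq:ray}) and Corollary~\ref{corollary:angle} give $\kappa^{\perp}(r\theta,\theta)\leq2.56\,r^{a_q}$ for $0<r<1$. The following examples, both in the generic case, show what happens when gaps shrink.

\begin{example}\label{example:ray}
The equation $S'(t)=0$ gives $t_1-\theta_1<1/2<t_p-\theta_p$, and its roots satisfy $\sum_k(t_k-\theta_k)=p/2$. Hence $t_p-t_1>\theta_p-\theta_1$, and also
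\[
 t_p-t_1>\sum_{k\geq2}(t_k-\theta_k)>\frac{p-1}{2}.
\]
Integrating (\ref{eq:ray}), we obtain for $0<r<1$
\[
 \kappa(\theta,r\theta)\geq0.39\max\bigl\{r^{-(p-1)/2},\ e^{(1-r)(\theta_p-\theta_1)}\bigr\}.
\]
The point tabulated by \cite{SeiKume} has all gaps equal to $1/(2p)$. By Corollary~\ref{corollary:gaps}, it is a safe start for every target whose gaps are at least this large. It is not safe for all targets. For $p=10$ and $r=1/30$ the bound above exceeds $10^6$, so six correct digits at the start may leave none at the end.
\end{example}

\begin{example}
From $S'(t_1)=0$ we have
\[
 \partial_1u_1=1+\sum_{j>1}\frac{1}{2(\theta_j-t_1)}>1+\frac{1}{2(t_p-\theta_1)}=1+\partial_1u_p .
\]
Raising the smallest parameter by $L$, with the order unchanged, therefore gives $D>L$. Consider $(-100,-2,-1,0)$ and $(-200,-2,-1,0)$, two of the parameter values in Table 3 of \cite{SeiKume}. The condition number is below $1.17$ from the first to the second, and above $0.39e^{100}>10^{43}$ from the second to the first.
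\end{example}

\subsection{The continuous-time HGD algorithm}

Let $s_j$ be the sample mean of $y_j$, and assume $0<s_1/a_1<\cdots<s_q/a_q$. This is arranged by putting into one block the coordinates which have equal sample second moments. Let $\eta=G/C$ be the expectation parameter. The MLE solves $\eta(\hat\theta)=s$, and is unique up to a common shift of its components. Such shifts change neither $\kappa$ nor $D$.

We use two facts from \citet[Lemma 4 and the proof of Theorem 4]{SeiKume}. First, for any such $s$ the MLE lies in $\Theta$. Second, the continuous-time HGD algorithm moves $\eta$ along the line segment from its initial value to $s$. Example~\ref{example:ray} shows that staying in $\Theta$ does not ensure accuracy: from any initial point $\theta$, the data $s=\eta(r\theta)$ have the right order and an arbitrarily large condition number.

There is nevertheless a choice of initial point which is always safe. The uniform distribution has $\eta=a/A$, where $a=(a_1,\ldots,a_q)^{\top}$. Define a smooth curve in $\Theta$, with $\bar\theta_q=0$ say, by
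\begin{align}
 \eta(\bar\theta(\tau))=(1-\tau)\frac aA+\tau s,\qquad0<\tau\leq1 .
 \label{eq:HGD}
\end{align}
When started at any point of this curve, the algorithm follows the rest of it. For small $\tau$ the curve is close to the origin, so a starting point can be found from the power series of $C$.

We first give a lemma on the coordinates of $\eta$ in the basis $b_1,\ldots,b_q$.

\begin{lemma}\label{lemma:monotone}
For every $\theta\in\Theta$, the numbers $m_k=\langle\eta,b_k\rangle$ satisfy $0<m_1<\cdots<m_q$.
\end{lemma}

\begin{proof}
Let $f(r)$, $r>0$, be the convolution of the $q$ functions $r^{a_j-1}e^{\theta_jr}/\Gamma(a_j)$. By (\ref{eq:Dirichlet}), $C=2\pi^Af(1)$. For $\zeta>\theta_q$, the Laplace transform of $f$ is $M(\zeta)=\prod_j(\zeta-\theta_j)^{-a_j}$, and that of $\partial f/\partial\theta_j$ is $B_j(\zeta)M(\zeta)$. By (\ref{eq:basic}), the function $\sum_j(t_k-\theta_j)^{-1}\partial f/\partial\theta_j$ has the transform
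\[
 M(\zeta)\langle B(\zeta),b_k\rangle=\frac{M(\zeta)S'(\zeta)}{\zeta-t_k}=\frac{M(\zeta)+M'(\zeta)}{\zeta-t_k}.
\]
For large $\zeta$ this is also the transform of $\int_0^re^{t_k(r-x)}(1-x)f(x)\,dx$. Both functions are continuous for $r>0$, so they agree at $r=1$. Hence
\[
 m_k=\frac{1}{f(1)}\int_0^1(1-x)\,e^{t_k(1-x)}f(x)\,dx .
\]
The right side is positive and strictly increasing in $t_k$.
\end{proof}

\begin{theorem}\label{theorem:HGD}
In every dimension and for all data $s$ as above, the curve (\ref{eq:HGD}) is stable. More precisely,
\[
 \frac{du_1}{d\tau}<\frac{du_2}{d\tau}<\cdots<\frac{du_q}{d\tau}
\]
along it. Consequently $\kappa(\bar\theta(\tau),\bar\theta(\tau'))\leq\sqrt{e/2}$ for all $0<\tau\leq\tau'\leq1$.
\end{theorem}

\begin{proof}
Let $v=d\bar\theta/d\tau$ and $\lambda=d\log C/d\tau$. By (\ref{eq:HGD}), $d\eta/d\tau=(\eta-a/A)/\tau$. The Pfaffian equation for $G=C\eta$ therefore reads
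\[
 P(v)\eta=\lambda\eta+\frac1\tau\Bigl(\eta-\frac aA\Bigr).
\]
Take the inner product with $b_k$. We have $\langle a,b_k\rangle=\sum_jB_j(t_k)=1$. Since $P(v)$ is self-adjoint, Lemma~\ref{lemma:eigen} gives
\[
 \frac{du_k}{d\tau}=\lambda+\frac1\tau\Bigl(1-\frac{1}{Am_k}\Bigr).
\]
By Lemma~\ref{lemma:monotone} the right side is strictly increasing in $k$. Thus $D=0$ on every arc, and Theorem~\ref{theorem:main} completes the proof.
\end{proof}

\begin{remark}
In the HGD algorithm the curve is itself computed from $G$, so an error $\delta$ in $G$ also moves the end point, by $O(\delta)$. Since $\Phi$ depends smoothly on the end points and on nothing else, this changes the propagated error only at second order in $\delta$.
\end{remark}

\section{Discussion}

The accuracy of the HG method for the Bingham distribution is determined by the $q$ critical values of the function (\ref{eq:S}). The one used in the saddle point approximation gives the size of $G$, and the other $q-1$ give the sizes of the unwanted solutions. The two straight paths out of the uniform distribution, in the natural parameter and in the expectation parameter, are both stable. The steps of the discrete-time HGD algorithm are not covered by either statement. There one can compute $D$ before each step, and evaluate $G$ afresh along an outward ray if it is large.

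Some questions remain. We do not claim that the constants in Theorem~\ref{theorem:main} are the best possible. Our lower bounds concern the whole vector $G$, which is what likelihood estimation needs; for $C$ alone we have proved only an upper bound. Finally, the argument uses the fact that all critical points of $S$ are real. For the Fisher--Bingham distribution they can be complex, and we do not know whether a uniform estimate holds.

\appendix

\section{Two extremal problems in a strip}

Let $\Sigma=\R\times(0,\pi/4)$. The following lemma is proved by a Wiener--Hopf factorisation.

\begin{lemma}\label{lemma:strip}
\
\begin{itemize}
\item[(i)] If $V\in H^1(\Sigma)$ and $V(x,0)=ce^{-x}$ for $x>0$, then $\mathcal{E}(V)\geq c^2/(2K)$.
\item[(ii)] There is a function $V_0$, continuous on $\overline\Sigma$, harmonic in $\Sigma$ and tending to zero at infinity, such that $V_0(x,0)=e^{-x}$ for $x\geq0$, $V_0(x,\pi/4)=0$ for all $x$, and $\mathcal{E}(V_0)=K/2$.
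\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho(y)=2\pi^{-1/2}(e^{4y}-1)^{-1/2}$ for $y>0$. This function is integrable. The substitution $x=e^{-4y}$ turns its Laplace transform into a beta integral:
\[
 \tilde\rho(\zeta)=\int_0^\infty e^{-\zeta y}\rho(y)\,dy=\frac{\Gamma(1/2+\zeta/4)}{2\,\Gamma(1+\zeta/4)},\qquad\re\zeta\geq0 .
\]
The identities $|\Gamma(1/2+iy)|^2=\pi/\cosh\pi y$ and $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$ give
\[
 |\tilde\rho(i\xi)|^2=\frac{\tanh(\pi\xi/4)}{\xi}.
\]
Also $\tilde\rho(1)=2\Gamma(3/4)/\Gamma(1/4)=K^{-1/2}$. For $f\in L^2(\R)$ put
\[
 Qf(x)=\int_0^\infty\rho(y)f(x+y)\,dy .
\]
The operator $Q$ multiplies the Fourier transform by $\tilde\rho(-i\xi)$. If $f(x)=e^{-x}$ for $x>0$, then $Qf(x)=K^{-1/2}e^{-x}$ for $x>0$, whatever the values of $f$ on the negative axis.

(i) We may take $c=1$. Let $f=V(\cdot,0)$. Take the Fourier transform of $V$ in $x$, and minimise over the dependence on $y$ for each $\xi$. This gives
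\begin{align*}
 \mathcal{E}(V)
 &\geq\frac1{2\pi}\int\xi\tanh(\pi\xi/4)\,|\hat f(\xi)|^2\,d\xi
 =\int_{-\infty}^\infty|(Qf)'(x)|^2\,dx\\
 &\geq\frac1K\int_0^\infty e^{-2x}\,dx=\frac1{2K}.
\end{align*}

(ii) Let $f_0(x)=e^{-x}$ for $x>0$ and $f_0(x)=0$ otherwise, and put $f=\sqrt K\,Qf_0$. Then $f$ is continuous, tends to zero at $\pm\infty$, and equals $e^{-x}$ for $x\geq0$. Let $V_0$ be the bounded harmonic function in $\Sigma$ with the boundary values $f$ at $y=0$ and zero at $y=\pi/4$. It is continuous on $\overline\Sigma$ and tends to zero at infinity. Its Fourier transform in $x$ is $\hat f(\xi)\sinh\{\xi(\pi/4-y)\}/\sinh(\pi\xi/4)$. Hence
\[
 \mathcal{E}(V_0)=\frac1{2\pi}\int\xi\coth(\pi\xi/4)\,|\hat f(\xi)|^2\,d\xi
 =\frac K{2\pi}\int|\hat f_0(\xi)|^2\,d\xi=\frac K2 .
 \qedhere
\]
\end{proof}

\end{document}
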